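# Per-Step Coverage of Weighted Adaptive Conformal Prediction: A Proof Without a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the per-step coverage bound for drift-aware spectral conformal prediction (DASC) be proved without discretising the residual axis? It can. Opoku and Banahene prove the bound by controlling a weighted empirical distribution function on a grid of quantiles and interpolating between the grid points. We instead bound the mass of the set of thresholds at which the calibration pool is inaccurate. Hoeffding's inequality at a single threshold bounds the expectation of that mass, and one inclusion of sets turns the mass into a coverage bound at every level. The argument gives both sides of the theorem under the original assumptions, with ties allowed and with one event for all levels. The sampling term is slightly smaller than the original one.

**Keywords:** conformal prediction; adaptive conformal inference; weighted empirical distribution; effective sample size

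**MSC 2020 classes:** 62G15; 60E15

**Running head:** Per-step coverage without a grid

## 1 Introduction

Does a coverage bound for weighted conformal prediction at an adaptive level need a grid of thresholds? It does not. This paper proves the per-step theorem of Opoku and Banahene (2026a, Theorem 1), called the source theorem below, from a tail bound at one threshold and an average over that threshold.

The source theorem concerns an interval whose radius is a weighted quantile of past residuals. It places the conditional coverage probability near the current level $1-\alpha_t$, up to a bias term, a sampling term and the weight at the quantile. The difficulty is that $\alpha_t$ is computed from the same residuals as the quantile, so a bound for each fixed level is not enough. The original proof builds a grid of quantiles of a mixture distribution, controls the empirical distribution function and its left limit at every grid point, and interpolates separately on the interior cells and on the two end cells.

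The proof given here allows the pool to be inaccurate at some thresholds. Call a point bad if the pool gives too little mass to one of the two closed half-lines that end there. Each fixed point is unlikely to be bad. By Fubini's theorem and Markov's inequality, the set of bad points therefore usually has small mass under the law of the next residual. That mass bounds the additional coverage error at all levels at once, because half-lines of one direction are nested.

**Contributions.**

1. *A direct proof.* The lower and upper bounds of the source theorem follow from one inequality, with no auxiliary lemma (Theorem 1 and Appendix A). The grid size $K_t$ becomes a real parameter in Markov's inequality, and $\log(4K_t/\eta)$ becomes $\log(2K_t/\eta)$.
2. *Uniform concentration as a by-product.* The same lines recover the concentration lemma of the source paper, which that paper also uses for its assumption diagnostic (Corollary 1).

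The model, the form of the bound and the bias calculation are those of Opoku and Banahene. Their other two theorems are long-run identities, which they credit to earlier work and prove by summing the level update. Those are not treated here.

Section 2 reviews earlier arguments and Section 3 fixes the notation. Section 4 states the results, Section 5 gives their limits and Section 6 concludes.

## 2 Related work

**The per-step bound.** Opoku and Banahene (2026b, Theorem 1) obtain the lower bound with uniform concentration taken as an assumption. Opoku and Banahene (2026a) prove that concentration statement, in their Lemma 3, and add the upper bound. Their argument is a quantitative form of the classical grid proof of the Glivenko–Cantelli theorem. It is the simplest earlier proof of the full statement that we know.

**Fixed levels.** When the level is chosen in advance, one tail bound at a population quantile controls coverage given the calibration data. See Vovk (2012) for equal weights and Pournaderi (2026) for likelihood-ratio weights. The exceptional event then depends on the level, so this does not cover the adaptive level of Gibbs and Candès (2021).

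**Uniform concentration.** The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), has short proofs by Reeve (2024) and Le Boudec (2026). It concerns equal weights and a common law. Bretagnolle's extension allows different laws but keeps equal weights (see Shorack and Wellner, 1986). Weighted versions have been proved by symmetrisation and a maximal inequality (Plassier et al., 2024, Theorem B.1) and by bracketing entropy (Pournaderi and Xiang, 2024). None of these results is used below.

**Ideas behind the proof.** Bian and Barber (2023, Lemma 1) derive conditional coverage by comparing the empirical and the true mass of the half-line that starts at the test residual. They control the difference by the Dvoretzky–Kiefer–Wolfowitz inequality. We make the same comparison and control it by averaging. Applying Markov's inequality to a failure probability given the training data is a standard device, used for example by Liang and Barber (2023). It is also classical that monotonicity lets an integrated discrepancy control a uniform one. An instance is the lower bound on the Cramér–von Mises discrepancy by one third of the cube of the Kolmogorov distance, usually attributed to Choi and Bulgren (1968). What this paper adds is the combination of these ideas into a proof of the source theorem with no loss in the constants.

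## 3 Method

### 3.1 Setting and notation

A stream $(Y_t)$ comes with point forecasts $\widehat f_t$, residuals $R_t=|Y_t-\widehat f_t|$ and Euclidean feature vectors $S_t$. Put

$$
\mathcal G_t=\sigma(S_1,\ldots,S_t),\qquad \mathcal K_{t-1}=\mathcal G_t\vee\sigma(R_1,\ldots,R_{t-1}).
$$

At time $t$ the past residuals receive $\mathcal G_t$-measurable weights $w_{i,t}\ge0$, $i<t$, that sum to one. The pool is the set of indices with positive weight. In DASC the weights are proportional to $\exp\{-\|S_i-S_t\|_2^2/h^2\}$ on a window of recent indices and vanish elsewhere. The window length is computed from the features, so these weights are $\mathcal G_t$-measurable. Nothing else about the kernel or the window is needed. Write

$$
\widehat\mu_t(I)=\sum_i w_{i,t}\mathbf 1\{R_i\in I\},\qquad
n_{\mathrm{eff},t}=\frac1{\sum_i w_{i,t}^2},\qquad
\bar d_t=\sum_i w_{i,t}\|S_i-S_t\|_2 .
$$

### 3.2 The interval and the level

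The level $\alpha_t$ is any $\mathcal K_{t-1}$-measurable random variable. The radius and the interval are

$$
q_t=\inf\{r:\ \widehat\mu_t((-\infty,r])\ge1-\alpha_t\},\qquad C_t=\{y:\ |y-\widehat f_t|\le q_t\},
$$

with the conventions $q_t=+\infty$ for $\alpha_t\le0$ and $q_t=-\infty$ for $\alpha_t\ge1$. Let $\pi_t=\sum_i w_{i,t}\mathbf 1\{R_i=q_t\}$ be the weight at the quantile. For $\alpha_t\in[0,1]$, endpoints included, the definition of $q_t$ gives

$$
\widehat\mu_t((q_t,\infty))\le\alpha_t,\qquad \widehat\mu_t((-\infty,q_t])\le1-\alpha_t+\pi_t. \tag{1}
$$

A fixed level is admissible. So is the adaptive update $\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathbf 1\{R_t>q_t\})$ from a fixed starting value, free or projected onto an interval. Indeed, by induction it computes $\alpha_t$ from features and residuals with indices below $t$.

## 4 Theory

This section gives the assumption and the two statements, which are proved in Appendix A. Apart from elementary measure theory, the proofs use one published result, Theorem 2 of Hoeffding (1963). If $X$ is a finite sum of independent terms, the $i$th with values in $[0,w_i]$, then for $u>0$

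$$
\mathbb P\{X\le\mathbb EX-u\}\le\exp\Bigl(-2u^2\Big/\sum_i w_i^2\Bigr). \tag{2}
$$

### 4.1 The per-step bound

**Assumption 1** (Lipschitz regime model; Opoku and Banahene, 2026a). For some distribution functions $F(\cdot\mid s)$ that depend measurably on $s$, and some constants $L,\delta\ge0$:

(i) for each $t$, given $\mathcal G_t$, the variables $R_1,\ldots,R_t$ are independent with distribution functions $F(\cdot\mid S_1),\ldots,F(\cdot\mid S_t)$;

(ii) $|F(r\mid s)-F(r\mid s')|\le L\|s-s'\|_2+\delta$ for every real $r$ and all possible feature values $s,s'$.

**Theorem 1** (Coverage at the adaptive level). *Under Assumption 1, take a time $t$, a number $\eta\in(0,1)$ and a $\mathcal G_t$-measurable real $K_t\ge1$, and set*

$$
\varepsilon_t(\eta)=\sqrt{\frac{\log(2K_t/\eta)}{2n_{\mathrm{eff},t}}}+\frac1{K_t}.
$$

*Then one event $\mathcal B_t\in\mathcal K_{t-1}$, with $\mathbb P(\mathcal B_t\mid\mathcal G_t)\ge1-\eta$, serves for every $\mathcal K_{t-1}$-measurable level $\alpha_t$: almost surely on $\mathcal B_t\cap\{0\le\alpha_t\le1\}$,*

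$$
1-\alpha_t-L\bar d_t-\delta-\varepsilon_t(\eta)
\ \le\ \mathbb P\{Y_t\in C_t\mid\mathcal K_{t-1}\}\ \le\
1-\alpha_t+L\bar d_t+\delta+\varepsilon_t(\eta)+\pi_t. \tag{3}
$$

*If the pool has no tied residuals, then $\pi_t\le\max_i w_{i,t}$.*

In words: most pools give nearly the stated coverage, however the level is chosen from the features and the past residuals. No continuity of the residual laws is assumed.

*Relation to earlier work.* The source theorem is this statement for integers $K_t\ge2$, with $4K_t$ in place of $2K_t$ in the logarithm. Theorem 1 therefore implies it for every choice of its parameters.

**Remark 1** (Reading the bound). (a) The square root in $\varepsilon_t(\eta)$ is the sampling error tolerated at one threshold. The term $1/K_t$ bounds the conditional probability that the next residual lands on a threshold where the pool errs by more than this tolerance plus the bias. (b) The gain in the constant is small. At $n_{\mathrm{eff},t}=K_t=300$ and $\eta=0.1$ the sampling term falls from $0.128$ to $0.124$, and one-sided tail bounds in the grid proof would give the same gain.

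### 4.2 Uniform concentration

**Corollary 1** (Weighted empirical distribution function). *Take independent real variables $R_1,\ldots,R_n$ with distribution functions $F_i$, and fixed weights $w_i\ge0$ that sum to one. Put $n_{\mathrm{eff}}=1/\sum_i w_i^2$ and*

$$
D=\sup_r\Bigl|\sum_i w_i\bigl(\mathbf 1\{R_i\le r\}-F_i(r)\bigr)\Bigr|.
$$

*Then for all $u>0$ and $K>0$,*

$$
\mathbb E(D-u)^+\le2e^{-2n_{\mathrm{eff}}u^2},\qquad
\mathbb P\{D>u+1/K\}\le2Ke^{-2n_{\mathrm{eff}}u^2}.
$$

The choice $u=\sqrt{\log(4K/\eta)/(2n_{\mathrm{eff}})}$ gives Lemma 3 of Opoku and Banahene (2026a), with failure probability $\eta/2$ in place of $\eta$. The proof of Theorem 1 does not use the corollary.

### 4.3 Summary of what is proved

Both statements are proved in full. Table 1 sets the proof of Theorem 1 beside the original one.

*Table 1: The two proofs of the per-step bound, with $K=K_t$.*

| Part of the proof | Opoku and Banahene (2026a) | Appendix A |
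|---|---|---|
| Objects constructed | a mixture law, $K-1$ of its quantiles and a maximum of $2(K-1)$ errors | the set of bad points |
| Probability estimate | Hoeffding at each grid point and each left limit, then a union bound over the grid | Hoeffding at one point, then Fubini and Markov |
| Passage to all thresholds | upper and lower estimates on three kinds of cell | one inclusion of sets |
| Bias | a lemma comparing the mixture law with the test law | the same calculation, as the mean in Hoeffding's inequality |
| Lower and upper bounds | two chains of inequalities, with the levels $0$ and $1$ treated apart | one inequality, applied to a half-line and its complement |

## 5 Discussion and limitations

**What the proof shows.** The adaptive level needs only a tail bound at each fixed threshold and the order of the real line. Thresholds do not have to be selected, because the law of the next residual already says how much each one matters. Atoms of that law need no separate treatment.

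**Limits of the result.**

- *The model.* Assumption 1 is unchanged. Opoku and Banahene point out that its first part is an idealisation when features and residuals come from the same series, and that data cannot certify $L$ and $\delta$. Both cautions apply here.
- *The level.* As in the source theorem, the bound is centred at $1-\alpha_t$, which may differ from the target $1-\alpha$.
- *The logarithm.* The factor $K_t$ remains in the logarithm. For equal weights and a common law, Massart's inequality is sharper than Corollary 1.

## 6 Conclusion

The per-step coverage theorem for DASC follows from a first-moment bound on the mass of the thresholds at which the pool is inaccurate. This replaces the quantile grid, the union bound over it and the interpolation between its points, and it keeps every part of the original conclusion.

## Appendix A: Proofs

**Proof of Theorem 1.** Work given $\mathcal G_t$, and omit the index $t$ where no confusion arises. Let $\mu$ be the law of $R_t$, and put $b=L\bar d+\delta$ and $u=\sqrt{\log(2K/\eta)/(2n_{\mathrm{eff}})}$. Define the set of bad points and the event by

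$$
A=\bigl\{x\in\mathbb R:\ \mu(I)>\widehat\mu(I)+b+u\ \text{ for } I=(-\infty,x]\text{ or for }I=[x,\infty)\bigr\},
\qquad \mathcal B=\{\mu(A)\le1/K\}.
$$

The condition defining $A$ is jointly measurable in $x$, the features and the past residuals, and it does not involve the level. So $\mathcal B\in\mathcal K_{t-1}$, and $\mathcal B$ is the same for all levels.

*The bad set has small mass.* Fix $x$ and one of its two half-lines $I$. By Assumption 1(ii), taken at $r=x$ or as $r\uparrow x$,

$$
\mathbb E\,\widehat\mu(I)\ge\sum_i w_i\bigl(\mu(I)-L\|S_i-S_t\|_2-\delta\bigr)=\mu(I)-b .
$$

The terms of $\widehat\mu(I)$ are independent, so (2) gives $\mathbb P\{x\in A\}\le2e^{-2n_{\mathrm{eff}}u^2}$. By Fubini's theorem,

$$
\mathbb E\,\mu(A)=\int\mathbb P\{x\in A\}\,\mu(dx)\le2e^{-2n_{\mathrm{eff}}u^2}. \tag{4}
$$

The right side equals $\eta/K$, and Markov's inequality gives $\mathbb P(\mathcal B)\ge1-\eta$.

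*That mass controls every half-line.* Let $J$ be $(-\infty,r]$ or $(r,\infty)$, viewed as a subset of $\mathbb R$, with $r\in[-\infty,\infty]$. For $x\in J\setminus A$ let $I_x$ be $(-\infty,x]$ or $[x,\infty)$ respectively. Since $x\notin A$ and $I_x\subseteq J$, we have $\mu(I_x)\le\widehat\mu(J)+b+u$. The half-lines $I_x$ are nested, so their union is empty or is the limit of an increasing sequence of them, and its mass obeys the same bound. The union contains $J\setminus A$. Hence

$$
\mu(J)\le\widehat\mu(J)+b+u+\mu(A). \tag{5}
$$

*Coverage.* Given $\mathcal K_{t-1}$, the radius $q_t$ is known, and $R_t$ still has law $\mu$ by Assumption 1(i). On $\mathcal B$ we have $u+\mu(A)\le\varepsilon_t(\eta)$, so for $\alpha_t\in[0,1]$ inequalities (5) and (1) give

$$
\begin{aligned}
\mathbb P\{Y_t\notin C_t\mid\mathcal K_{t-1}\}&=\mu((q_t,\infty))\le\alpha_t+b+\varepsilon_t(\eta),\\
\mathbb P\{Y_t\in C_t\mid\mathcal K_{t-1}\}&=\mu((-\infty,q_t])\le1-\alpha_t+\pi_t+b+\varepsilon_t(\eta).
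\end{aligned}
$$

These are the two sides of (3). Without ties, the sum defining $\pi_t$ has at most one non-zero term. ∎

**Proof of Corollary 1.** Let $\widehat\mu$ be the weighted empirical measure, and define $A$ as above with $\mu=\mathbb E\widehat\mu$, $b=0$ and the given $u$. The derivations of (4) and (5) apply unchanged. Inequality (5), for $(-\infty,r]$ and for its complement, gives $(D-u)^+\le\mu(A)$. The first claim now follows from (4), and the second from Markov's inequality. ∎
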